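# A Short Proof of the Clustering Guarantees for Mode Reduction in Markov Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov jump system with many modes can be simplified by clustering the modes and averaging within clusters. Du, Balzano and Ozay bounded the misclustering rate of a spectral algorithm for this task. Their bounds assume that the averaged features have rank equal to the number of clusters. In the lumpable case, they also need a singular value gap and a nearby reversible chain with informative spectrum. Under these assumptions, we give a shorter, self-contained proof. It rests on one observation: the misclustering rate never exceeds the squared Frobenius distance between the averaging matrices of the two partitions. The proof lowers the constant from 64 to 4 and does not need the perturbations to be small. We also give a short proof of a corrected form of their trajectory bound for mean-square stable systems with synchronized modes and small perturbations.

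## I. Introduction

Switched models often contain groups of modes that behave almost identically. Merging each group into one mode makes analysis and controller design cheaper, provided that the groups can be found. For Markov jump systems (MJSs), Du, Balzano and Ozay [1] find them by running k-means on the leading singular vectors of a feature matrix.

We take the recovery guarantee for this algorithm as the main theorem of [1], since the later results there assume exact recovery. It has an aggregatable case [1, Theorem 1] and a lumpable case [1, Theorem 2]. The original proof applies a singular subspace perturbation theorem, aligns two bases by a rotation, computes the separation of the ideal centers, and then invokes a k-means lemma from [2].

The analysis of k-means needs none of these four steps if one compares partitions directly. Our contributions are as follows:

- We bound the misclustering rate by a distance between projections, for any two partitions with the same number of clusters. The proof is one trace computation and a majority rule.
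- From this we derive both cases of the clustering guarantee. We keep the structural assumptions of [1], drop its smallness conditions, and improve its constants.
- As a supplement, we derive the mean-square trajectory bound [1, Theorem 3] from a single recursion. One factor in the printed bound has to be corrected, as we show by an example.

We do not revisit Theorems 4–6 of [1].

## II. Related Work

Earlier analyses of k-means on a spectral embedding mostly compare either cluster centers or projections.

**Comparing centers:** Lei and Rinaldo [2, Lemma 5.3] count the points whose fitted center is far from their ideal center. A smallness condition then ensures that the labels can be matched. This is the route of [1], and it remains in use [3]. Macgregor and Sun [4] replace the subspace perturbation theorem by elementary linear algebra in the graph setting. They still need several separation lemmas, and they construct the matching through a four-case argument that assumes almost balanced clusters.

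**Comparing projections:** Bach and Jordan [5] express the k-means cost of an orthonormal embedding as a distance between projections, and apply the triangle inequality. We use their idea in Lemma 2.

The closest predecessor of Lemma 1 is due to Meilă [6, Theorem 9]. It turns this distance into a count of misclassified points when half the squared distance is at most the ratio of the smallest to the largest cluster size. Passing from that count to the rate used in [1] loses the same ratio, so it does not yield the theorems of [1]. Majority matching is a familiar device, used for example in [7] for a bound that depends on cluster sizes. We have not found the unconditional inequality of Lemma 1 in the literature.

**Perturbation tools:** In the lumpable case we follow [1] in passing through a nearby reversible chain, a setting that goes back to [8]. Lemma 3 is known [9], [10], and its proof is an algebraic form of Hunter's mean first passage time argument. The singular vector step of Lemma 4 adapts Wedin's argument [11]. Appendix C uses the standard moment recursion for MJSs [12] and an adapted norm in the manner of [13]. All of these arguments are written out below.

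*Table 1. Ways of passing from an embedding to a misclustering bound.*

| Reference | Method | Smallness condition | Dependence on balance |
|---|---|---|---|
| [1], [2] | Rotation, center separation, counting | Yes | No |
| [4] | Center separation, repair of the matching | Yes | Yes |
| [6] | Projection distance, concavity | Yes | Yes |
| This work | Projection distance, majority rule | No | No |

Section III fixes the setting, Section IV states the clustering guarantees, and Section V states the trajectory bound. The proofs are in the appendices.

## III. Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. The $i$th row of $X$ is $X(i,:)$, and its $i$th largest singular value is $\sigma_i(X)$. We use the textbook inequalities $\sigma_i(YX)\le\|Y\|\sigma_i(X)$ and $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|$.

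### A. Preliminaries

Consider the MJS
$$x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t,\qquad x_t\in\mathbb R^n.$$
The mode $\omega_t\in[s]:=\{1,\dots,s\}$ follows an ergodic Markov matrix $T$. Its stationary distribution $\pi$ has extreme entries $\pi_{\min}$ and $\pi_{\max}$, and $D:=\operatorname{diag}(\pi)$.

Let $\Omega_{1:r}$ be a partition of $[s]$ into $r$ nonempty clusters, the largest being $\Omega_{(1)}$. We assume $r<s$, as otherwise there is nothing to recover. The *averaging matrix* $P$ has $P(i,j)=1/|\Omega_k|$ if $i,j\in\Omega_k$, and zeros elsewhere. It is the orthogonal projection, of rank $r$, onto the vectors that are constant on each cluster.

An ergodic Markov matrix $T_0$ with stationary distribution $\pi_0$ is *reversible* if $\operatorname{diag}(\pi_0)T_0$ is symmetric. Order its eigenvalues by decreasing modulus, which is the ordering used in the proof in [1]. Such a matrix has *informative spectrum* if $|\lambda_r|>|\lambda_{r+1}|$ and its first $r$ eigenvectors are constant on each cluster. These eigenvectors then span the range of $P$.

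### B. Problem Formulation

Both problems of [1] ask for a hidden partition $\Omega_{1:r}$ that satisfies
$$\sum_k\sum_{i,i'\in\Omega_k}\|A_i-A_{i'}\|_F\le\epsilon_A,\qquad \sum_k\sum_{i,i'\in\Omega_k}\|B_i-B_{i'}\|_F\le\epsilon_B. \tag{1}$$

**Problem P1 (Lumpable Case).** In addition to (1),
$$\sum_{k,l}\sum_{i,i'\in\Omega_k}\Big|\sum_{j\in\Omega_l}\big(T(i,j)-T(i',j)\big)\Big|\le\epsilon_T .$$

**Problem P2 (Aggregatable Case).** In addition to (1),
$$\sum_k\sum_{i,i'\in\Omega_k}\|T(i,:)-T(i',:)\|_1\le\epsilon_T .$$

## IV. Clustering-based Mode Reduction

**Algorithm 1** (from [1]). Fix nonnegative weights $\alpha_A,\alpha_B,\alpha_T$.

1. For P2, set $F=T$. For P1, set $F=D^{-1/2}W$, where $W$ holds the top $r$ left singular vectors of $H:=D^{1/2}TD^{-1/2}$.
2. Form $\Phi$ with rows $[\alpha_A\operatorname{vec}(A_i)^\top,\ \alpha_B\operatorname{vec}(B_i)^\top,\ \alpha_TF(i,:)]$. Let $U$ hold its top $r$ left singular vectors.
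3. Find a *$(1+\epsilon)$ k-means solution*: a partition $\hat\Omega_{1:r}$ and centers $\hat c_{1:r}$ whose cost $\sum_k\sum_{i\in\hat\Omega_k}\|U(i,:)-\hat c_k\|^2$ is at most $1+\epsilon$ times the minimum.
4. Build the reduced system by averaging. In particular, $\hat A_k$ and $\hat B_k$ are the means of $A_i$ and $B_i$ over $i\in\hat\Omega_k$.

### A. Theoretical Guarantees for Clustering

The averaged feature matrix is $\bar\Phi:=P\Phi$. The misclustering rate is
$$\operatorname{MR}(\hat\Omega_{1:r}):=\min_h\sum_{k\in[r]}\frac{|\Omega_k\setminus\hat\Omega_{h(k)}|}{|\Omega_k|},$$
where $h$ ranges over the permutations of $[r]$.

**Theorem 1.** *Apply Algorithm 1 to Problem P2, and let $\epsilon_{Agg}^2:=\alpha_A^2\epsilon_A^2+\alpha_B^2\epsilon_B^2+\alpha_T^2\epsilon_T^2$. If $\operatorname{rank}(\bar\Phi)=r$, then*
$$\operatorname{MR}(\hat\Omega_{1:r})\le4(2+\epsilon)\,\sigma_r(\bar\Phi)^{-2}\epsilon_{Agg}^2 .$$
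*If moreover $\epsilon_{Agg}<\sigma_r(\bar\Phi)\big/\big(2\sqrt{(2+\epsilon)|\Omega_{(1)}|}\big)$, then $\operatorname{MR}(\hat\Omega_{1:r})=0$.*

This contains [1, Theorem 1]. There the constant is 64, the bound is claimed only for small $\epsilon_{Agg}$, and the exact recovery threshold is four times smaller.

For the lumpable case, define
$$\gamma_1:=\sum_{i=2}^s\frac1{1-\lambda_i(T)},\qquad \gamma_2:=\min\{\sigma_r(H)-\sigma_{r+1}(H),\,1\},\qquad \gamma_3':=\frac{7\gamma_1\sqrt r}{\gamma_2\,\pi_{\min}^{3/2}}.$$
The sum runs over the eigenvalues other than 1, and it is real because nonreal eigenvalues occur in conjugate pairs. Each term has real part at least $1/2$, since $|\lambda_i(T)|\le1$. Hence $\gamma_1\ge1/2$.

**Theorem 2.** *Apply Algorithm 1 to Problem P1. Assume that $\operatorname{rank}(\bar\Phi)=r$ and $\gamma_2>0$. Assume also that some ergodic, reversible $T_0$ with informative spectrum satisfies $\|T_0-T\|_\infty\le\epsilon_T$ and $\|T_0-T\|_F\le\epsilon_T$. Then both conclusions of Theorem 1 hold with $\epsilon_{Agg}$ replaced by*
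$$\epsilon_{Lmp}:=\big(\alpha_A^2\epsilon_A^2+\alpha_B^2\epsilon_B^2+\alpha_T^2(\gamma_3')^2\epsilon_T^2\big)^{1/2}.$$

This contains [1, Theorem 2]. The matrix $T_0$ assumed there meets our conditions, and the constant used there is
$$\gamma_3=\frac{16\gamma_1\sqrt{r\pi_{\max}}\,\|T\|_F}{\gamma_2\,\pi_{\min}^2},$$
which also requires $\gamma_2>0$. We have $\gamma_3'\le\gamma_3$, because $\pi_{\max}\ge\pi_{\min}$ and $\|T\|_F\ge1$. The smallness conditions that [1] imposes on $\epsilon_T$ and $\epsilon_{Lmp}$ for the rate bound are not needed.

## V. Approximation Guarantees

Suppose now that $\hat\Omega_{1:r}=\Omega_{1:r}$. Give the original and reduced systems the same initial state $x_0$ and the same fixed inputs, with $\|u_t\|\le\bar u$. Synchronize the modes, so that the reduced state $\hat x_t$ evolves by $(\hat A_k,\hat B_k)$ whenever $\omega_t\in\Omega_k$.

Let $\bar A:=\max_i\|A_i\|$ and $\bar B:=\max_i\|B_i\|$. Let $\mathcal A$ be the matrix whose $(i,j)$ block is $T(j,i)\,A_j\otimes A_j$. As in [1], mean-square stability enters through constants $\rho\in(0,1)$ and $\tau\ge1$ such that $\|\mathcal A^k\|\le\tau\rho^k$ for all $k\ge0$. Set $\rho_0:=(1+\rho)/2$ and $q:=\min\{\rho,\bar A^2\}$.

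**Theorem 3.** *In this setting, if $6\tau\bar A\|T\|\epsilon_A\le1-\rho$, then*
$$\mathbb E\|x_t-\hat x_t\|\le(ns)^{1/4}\tau\left[\sqrt{\|T\|}\,\epsilon_A\left(\rho_0^{\frac{t-1}2}\sqrt{\frac t{\rho_0-q}}\,\|x_0\|+\frac{\bar B\bar u}{(1-\sqrt{\rho_0})^2}\right)+\frac{\epsilon_B\bar u}{1-\sqrt{\rho_0}}\right]. \tag{2}$$
*If also $\epsilon_A\le\bar A$ and $\epsilon_B\le\bar B$, the right side is at most*
$$4\sqrt{n\sqrt s}\,\tau\left[\sqrt{\bar A\|T\|\epsilon_A}\left(\rho_0^{\frac{t-1}2}\sqrt t\,\|x_0\|+\frac{\sqrt{\rho_0}\,\bar B\bar u}{(1-\sqrt{\rho_0})^2}\right)+\frac{\sqrt{2\bar B\epsilon_B}\,\bar u}{1-\sqrt{\rho_0}}\right]. \tag{3}$$

Bound (3) is [1, Theorem 3], except that [1] prints $\sqrt{\bar B}\,\bar u$ where we have $\bar B\bar u$. The printed form therefore follows when $\bar B\le1$ or $\bar u=0$, but it fails in general.

For a counterexample, take $n=r=1$ and $s=2$, with every entry of $T$ equal to $1/2$. Let $A_1=0.5$, $A_2=0.45$, $B_1=B_2=b>0$, $x_0=0$ and $u_t=1$. The hypotheses hold with $\rho=1/4$, $\tau=1$, $\epsilon_A=0.1$ and $\epsilon_B=0$. Here $|x_2-\hat x_2|=b/40$, while the printed bound is a constant times $\sqrt b$.

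## VI. Conclusion and Future Work

Both clustering guarantees of [1] follow from one inequality between partitions, together with an estimate of how much the features vary within clusters. Lemmas 1 and 2 below do not involve the dynamics, so they apply to other choices of features. A natural next step is to extend Theorem 3 to partitions that are recovered only approximately.

## Appendix A. Aggregatable Clustering — Proof for Theorem 1

Let $\hat P$ be the averaging matrix of $\hat\Omega_{1:r}$. We start with the inequality between partitions.

**Lemma 1.** *For any two partitions of $[s]$ into $r$ nonempty clusters,*
$$\operatorname{MR}(\hat\Omega_{1:r})\le\|P-\hat P\|_F^2 .$$

*Proof.* Let $N_{kl}:=|\Omega_k\cap\hat\Omega_l|$ and $\mu_l:=\max_kN_{kl}/|\Omega_k|$. Since $\sum_kN_{kl}=|\hat\Omega_l|$,
$$\|P-\hat P\|_F^2=2r-2\operatorname{tr}(P\hat P)=2r-2\sum_l\sum_k\frac{N_{kl}}{|\hat\Omega_l|}\cdot\frac{N_{kl}}{|\Omega_k|}\ \ge\ \sum_l2(1-\mu_l).$$
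Match each $l$ that has $\mu_l>1/2$ to a $k$ attaining the maximum. No $k$ is used twice, because two disjoint sets cannot each contain more than half of $\Omega_k$. Complete the matching to a permutation in any way.

If $\mu_l>1/2$, the pair containing $l$ contributes $1-\mu_l$ to the sum defining MR. Otherwise it contributes at most $1\le2(1-\mu_l)$. Summing over $l$ proves the claim. ∎

The next lemma applies this to the output of k-means.

**Lemma 2.** *Let $\Phi$ be any matrix with $\operatorname{rank}(P\Phi)=r$, and let $U$ hold its top $r$ left singular vectors. Every $(1+\epsilon)$ k-means solution for the rows of $U$ satisfies*
$$\operatorname{MR}(\hat\Omega_{1:r})\le4(2+\epsilon)\,\frac{\|(I-P)\Phi\|_F^2}{\sigma_r(P\Phi)^2}.$$

*Proof.* Let $Q:=UU^\top$. The best centers for a partition are its cluster means. So the least cost of a partition with averaging matrix $P'$ is
$$\|(I-P')U\|_F^2=r-\operatorname{tr}(P'Q)=\tfrac12\|P'-Q\|_F^2 .$$
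Hence $\|\hat P-Q\|_F^2\le(1+\epsilon)\|P-Q\|_F^2$, and Lemma 1 gives
$$\operatorname{MR}(\hat\Omega_{1:r})\le2\|P-Q\|_F^2+2\|\hat P-Q\|_F^2\le4(2+\epsilon)\|(I-P)U\|_F^2 .$$
Finally, $\sigma_r(\Phi)\ge\sigma_r(P\Phi)>0$. Thus $U=\Phi V\Lambda^{-1}$, where $V$ and the diagonal matrix $\Lambda$ hold the corresponding right singular vectors and singular values. It follows that $\|(I-P)U\|_F\le\|(I-P)\Phi\|_F/\sigma_r(P\Phi)$. ∎

*Main Proof for Theorem 1.* For any matrix $X$ and $i\in\Omega_k$, row $i$ of $(I-P)X$ is the mean of $X(i,:)-X(i',:)$ over $i'\in\Omega_k$. Therefore
$$\|(I-P)X\|_F\le\sum_k\sum_{i,i'\in\Omega_k}\|X(i,:)-X(i',:)\|. \tag{4}$$
Apply (4) to the three column blocks of $\Phi$, using $\|\cdot\|\le\|\cdot\|_1$ for the rows of $T$. This gives $\|(I-P)\Phi\|_F\le\epsilon_{Agg}$, and Lemma 2 gives the bound. Exact recovery follows because a nonzero MR is at least $1/|\Omega_{(1)}|$. ∎

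## Appendix B. Lumpable Clustering — Proof for Theorem 2

Only the third block of $\Phi$ needs a new estimate. We first compare the stationary distributions of $T$ and $T_0$.

**Lemma 3** (known; see [9], [10]). *We have $\|\pi-\pi_0\|_1\le\gamma_1\|T-T_0\|_\infty$.*

*Proof.* The matrix $I-T+\mathbf 1\pi^\top$ fixes $\mathbf 1$ and acts as $I-T$ on the invariant complement $\{v:\pi^\top v=0\}$. It therefore has an inverse $Z$, with
$$Z\mathbf 1=\mathbf 1,\qquad \operatorname{tr}Z=1+\gamma_1,\qquad (I-T)Z=I-\mathbf 1\pi^\top .$$
For $i\ne j$, the last identity gives $Z(i,j)<\sum_mT(i,m)Z(m,j)$. So column $j$ of $Z$ attains its maximum in row $j$.

The matrix $M(i,j):=Z(j,j)-Z(i,j)$ is thus nonnegative. Its row sums equal $\gamma_1$, and $(I-T)M=\mathbf 1\pi^\top-I$. Multiplying on the left by $\pi_0^\top=\pi_0^\top T_0$ gives
$$\pi^\top-\pi_0^\top=\pi_0^\top(T_0-T)M .$$
The claim follows, since $\|M\|_\infty=\gamma_1$. ∎

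**Lemma 4.** *Under the assumptions of Theorem 2, $\|(I-P)F\|_F\le\gamma_3'\epsilon_T$.*

*Proof.* Let $\delta:=\gamma_1\epsilon_T/\pi_{\min}$, so that $\gamma_3'\epsilon_T=(7\delta/\gamma_2)\sqrt{r/\pi_{\min}}$. Since $\|F\|_F\le\sqrt{r/\pi_{\min}}$ and $\gamma_2\le1$, we may assume $\delta\le1$.

Let $D_0:=\operatorname{diag}(\pi_0)$ and $G:=D^{1/2}D_0^{-1/2}$. The entries of $\pi-\pi_0$ sum to zero, so Lemma 3 gives $|\pi_0(i)/\pi(i)-1|\le\delta/2$. As $|z^{\pm1/2}-1|\le|z-1|$ for $z\ge1/2$, we obtain $\|G^{\pm1}-I\|\le\delta/2$.

The matrix $H_0:=D_0^{1/2}T_0D_0^{-1/2}$ is symmetric and similar to $T_0$, so $\|H_0\|=1$. We have
$$H-H_0=D^{1/2}(T-T_0)D^{-1/2}+\big(GH_0G^{-1}-H_0\big).$$
The first term has norm at most $\epsilon_T/\pi_{\min}=\delta/\gamma_1\le2\delta$. The second has norm at most $(1+\delta/2)^2-1\le5\delta/4$. Hence $\eta:=\|H-H_0\|\le13\delta/4$.

By the informative spectrum assumption, the first $r$ eigenvectors of $H_0$ span $D_0^{1/2}\operatorname{range}(P)$. Let $R$ be the orthogonal projection onto the orthogonal complement of this space. Then
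$$RH_0=RH_0R,\qquad \|RH_0\|=\sigma_{r+1}(H_0)\le\sigma_{r+1}(H)+\eta .$$
Write $HV=W\Lambda$ and $H^\top W=V\Lambda$ for the top $r$ singular triples of $H$, and let $\theta:=\max\{\|RW\|,\|RV\|\}\le1$. Then
$$\sigma_r(H)\,\theta\le\max\{\|RHV\|,\|RH^\top W\|\}\le\|RH_0\|\,\theta+\eta\le\sigma_{r+1}(H)\,\theta+2\eta ,$$
so $\theta\le2\eta/\gamma_2\le13\delta/(2\gamma_2)$.

The columns of $Y:=D_0^{-1/2}(I-R)W$ lie in the range of $P$, and
$$F-Y=D^{-1/2}\big[RW+(I-G)(I-R)W\big].$$
This matrix has $r$ columns, so
$$\|(I-P)F\|_F\le\|F-Y\|_F\le\sqrt{r/\pi_{\min}}\,(\theta+\delta/2)\le(7\delta/\gamma_2)\sqrt{r/\pi_{\min}} .\qquad∎$$

*Main Proof for Theorem 2.* Use (4) for the first two blocks of $\Phi$ and Lemma 4 for the third. This gives $\|(I-P)\Phi\|_F\le\epsilon_{Lmp}$. Both conclusions now follow from Lemma 2, as in Theorem 1. ∎

## Appendix C. Approximation with Mean-square Stability — Proof for Theorem 3

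We first construct a norm in which the original dynamics contract. For a random vector $y\in\mathbb R^n$ determined by $\omega_0,\dots,\omega_t$, let $m_t(y):=\mathbb E[e_{\omega_t}\otimes y\otimes y]$, where $e_1,\dots,e_s$ are the coordinate vectors. For any matrices $C_{1:s}$, the Markov property gives
$$m_{t+1}(C_{\omega_t}y)=\mathcal A_C\,m_t(y),\qquad \mathcal A_C:=(T^\top\otimes I)\operatorname{diag}(C_i\otimes C_i). \tag{5}$$
In particular, $\mathcal A_A=\mathcal A$. Define
$$|v|_*:=\sup_{k\ge0}\rho^{-k}\|\mathcal A^kv\|,\qquad \nu_t(y):=|m_t(y)|_*^{1/2}.$$
Then $\|v\|\le|v|_*\le\tau\|v\|$ and $|\mathcal Av|_*\le\rho|v|_*$. Since $\|m_t(y)\|\le\mathbb E\|y\|^2=\langle\mathbf 1\otimes\operatorname{vec}I,\,m_t(y)\rangle$, we also have
$$\tau^{-1}\nu_t(y)^2\le\mathbb E\|y\|^2\le\sqrt{ns}\,\nu_t(y)^2 . \tag{6}$$

The function $\nu_t$ obeys the triangle inequality. Indeed, $\|m_t(y)\|^{1/2}$ is the Schatten 4-norm of the matrix with one column $\sqrt{\mathbb P(\omega_{0:t})}\,e_{\omega_t}\otimes y$ for each mode path. By (5), $\nu_t$ is a supremum of such norms composed with linear maps of $y$.

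*Main Proof for Theorem 3.* For $i\in\Omega_k$, write $A_i':=\hat A_k$ and $B_i':=\hat B_k$. Then $\|A_i'\|\le\bar A$, $\|A_i-A_i'\|\le\epsilon_A$ and $\|B_i-B_i'\|\le\epsilon_B$. Consequently,
$$|\mathcal A_{A'}v|_*\le(\rho+2\tau\bar A\|T\|\epsilon_A)|v|_*\le\rho_0|v|_*,\qquad |\mathcal A_{A-A'}v|_*\le\tau\|T\|\epsilon_A^2|v|_* .$$
The error $d_t:=x_t-\hat x_t$ satisfies $d_0=0$ and
$$d_{t+1}=A'_{\omega_t}d_t+(A_{\omega_t}-A'_{\omega_t})x_t+(B_{\omega_t}-B'_{\omega_t})u_t .$$
Hence
$$\nu_{t+1}(d_{t+1})\le\sqrt{\rho_0}\,\nu_t(d_t)+\sqrt{\tau\|T\|}\,\epsilon_A\,\nu_t(x_t)+\sqrt\tau\,\epsilon_B\bar u . \tag{7}$$

Split $x_t$ into its free and forced responses. Each step of the original dynamics contracts $\nu$ by $\sqrt\rho$, and the free response also has Euclidean norm at most $\bar A^t\|x_0\|$. With (6), this gives
$$\nu_t(x_t)\le\sqrt\tau\Big(q^{t/2}\|x_0\|+\frac{\bar B\bar u}{1-\sqrt{\rho_0}}\Big).$$
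By Cauchy–Schwarz, $\sum_{l<t}(q/\rho_0)^{l/2}\le\sqrt{t/(\rho_0-q)}$. Iterating (7) and applying (6) now proves (2).

For (3), we check that $\epsilon_A\le4\bar A(\rho_0-q)$. If $\bar A\le1/2$, this follows from $\rho_0-q\ge1/4$ and $\epsilon_A\le\bar A$. If $\bar A>1/2$, it follows from $\epsilon_A\le(1-\rho)/(6\bar A)\le(\rho_0-q)/(3\bar A)$, where we used $\tau\|T\|\ge1$. Together with $\epsilon_A\le\bar A$, $\epsilon_B\le\bar B$ and $\rho_0\ge1/2$, we obtain
$$\frac{\epsilon_A}{\sqrt{\rho_0-q}}\le2\sqrt{\bar A\epsilon_A},\qquad \epsilon_A\le4\sqrt{\rho_0\bar A\epsilon_A},\qquad \epsilon_B\le\sqrt{\bar B\epsilon_B}.$$
Substituting these into the three terms of (2) gives (3). ∎
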